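# Collapse of Displacement-Constraint Localization under Gaussian Noise: The Anchor Threshold for Well-Spaced 3-D Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many anchors the linear localization method of Fang, Li and Xie needs under measurement noise. We consider $n$ well-spaced nodes filling a convex 3-D region, with any mixture of five sensor types and independent Gaussian noise of level $\sigma\le c_0/\log n$. Every well-shaped five-node clique supplies a displacement constraint, computed by any smooth rule that is exact without noise. With $n_a$ evenly spread anchors, the error relative to the network diameter (a root mean square of local worst errors) tends to zero if and only if $\sigma n^{1/3}/n_a\to0$. If this ratio tends to infinity, the algorithm still converges, but on the scale of the network it places almost all nodes at one point, wherever the anchors are. With boundedly many evenly spread anchors and $\sigma\ge Cn^{-5/6}\sqrt{\log n}$, the largest error has exact order $\min(\sigma^2n,\,n^{1/3})$.

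## I. Introduction

In network localization, the positions of free nodes are inferred from a few anchors and from measurements between neighbors. Methods that turn the measurements into linear equations are attractive, because linear equations can be solved in a distributed way from any initial estimate.

Such methods were developed for distances in [3], [5], [6]. Fang, Li and Xie [1], [2] showed that five mutual neighbors can compute a linear *displacement constraint* without a common frame. In [1], each node may measure a different one of five quantities: relative position, distance, bearing, angle, or ratio of distances. Their algorithm converges to the least-squares solution of the constraints. Heterogeneous sensing is studied further in [7].

Noise enters the coefficients of these equations. It is known to bias barycentric localization, and repeated measurements remove the bias [3], [4]. The error bound in [1] applies when the perturbation of the information matrix is smaller than its least eigenvalue. Scaling laws for large networks are available when the noise enters only the right-hand side [8], and for a semidefinite estimator [9]. Perturbation bounds for sequential lateration appear in [10]. To our knowledge, it has not been determined when displacement constraints stop working in a large network, or what the algorithm then returns.

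We answer both questions for well-spaced networks of diameter $L\asymp n^{1/3}$ that use all well-shaped cliques, under Gaussian noise of level $\sigma\le c_0/\log n$. The deciding quantity is
$$t=\sigma L/n_a .$$

1. For any anchor placement, the estimated network has root-mean-square radius $O(L/\sqrt t)$ (Theorem 1).
2. For evenly spread anchors, the error defined in (4) is $O(L\sqrt t)$, and it is at least a constant times $L$ when $t$ is bounded below. We also find the order of the convergence rate (Theorem 2).
3. For boundedly many evenly spread anchors and $\sigma\ge CL^{-5/2}\sqrt{\log n}$, the largest error has order $\min(\sigma^2L^3,L)$ (Theorem 3).
4. For such anchors and $1/L\ll\sigma\ll(L\log n)^{-1/2}$, least squares collapses, while propagating the same constraints along suitable chains succeeds (Theorem 4).

Several ideas come from elsewhere. Shrinkage caused by noisy coefficients is the attenuation effect of regression [11]. Local affine fitting is related to a Hessian energy in [12]. Minimizers of a gradient energy with few prescribed values become flat with spikes [13], [14], and the balance between many small obstacles and the size of a domain is the "crushed ice" scaling of [15]. The new step is Lemma 4. It shows that noise adds a gradient energy of strength $\sigma^2$ to the Hessian energy, for every sensor mixture and every admissible way of computing the constraints.

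Sections II and III give the preliminaries and the problem. Section IV proves the results, Section V gives an example, and Section VI concludes.

## II. Preliminaries

### A. Notations

The network has nodes $1,\dots,n$ at positions $p_i\in\mathbb R^3$. The anchor set $\mathcal V_a$ has $n_a$ elements. We write $|\cdot|$ for Euclidean length, $\|\cdot\|$ for the $\ell^2$ norm of an array, and $\|\cdot\|_B$ for the $L^2$ norm on a set $B$. The subscript is omitted when $B$ is the whole region $\Omega$. Let $\Omega(x,h)=\{y\in\Omega:|y-x|\le h\}$.

Positive constants $c,C$ depend only on the parameters $K,r,K'$ of Section III, and $a\asymp b$ means $cb\le a\le Cb$. We always take $n$ sufficiently large. "With high probability" means with probability at least $1-n^{-10}$. Statements about scalar functions are applied to vector functions coordinatewise.

A *bump of radius $h$* is a smooth function with values in $[0,1]$, supported in a ball of radius $h$ and equal to $1$ at its center, whose $m$th derivatives are $O(h^{-m})$ for $m=1,2$.

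### B. Displacement Constraint

A displacement constraint on a set $\tau$ of five nodes is a vector $\mu\in\mathbb R^\tau$ with
$$\sum_{j\in\tau}\mu_j=0,\qquad \sum_{j\in\tau}\mu_jp_j=0 .$$
This is the constraint $\sum_j\mu_{ij}(p_j-p_i)=0$ of [1], with the coefficient of $p_i$ written out.

### C. Inequalities on Convex Bodies

A *body of size $h$* is a convex subset of $\mathbb R^3$ that has diameter at most $Ch$ and contains a ball of radius $ch$.

**Lemma 1.** *Let $B$ be a body of size $h$, and let $F\in H^2(B)$ have mean $F_B$.*

*(a) There is an affine function $\ell$ with*
$$h^{-1/2}\sup_B|F-\ell|+h^{-1}\|\nabla(F-\ell)\|_B\le C\|\nabla^2F\|_B .$$
*Moreover, $h^{-1}\|F-F_B\|_B+\|F-F_B\|_{L^6(B)}\le C\|\nabla F\|_B$.*

*(b) If $|F|\le m$ at four points of $B$ spanning a tetrahedron of volume at least $ch^3$, then*
$$\sup_B F^2+h^{-1}\|\nabla F\|_B^2\le C\big(m^2+h\|\nabla^2F\|_B^2\big).$$

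*(c) For $0<s\le h$,*
$$(\operatorname{osc}_BF)^2\le C\big(s\|\nabla^2F\|_B^2+s^{-1}\|\nabla F\|_B^2\big).$$

*Proof.* Part (a) consists of the Bramble–Hilbert inequalities [16, Ch. 4] and the Sobolev–Poincaré inequality. The latter has a uniform constant by the potential estimate [17, Lemma 7.16] and the Hardy–Littlewood–Sobolev inequality.

For (b), part (a) bounds $\ell$ at the four points, and hence bounds $\sup_B|\ell|+h|\nabla\ell|$.

For (c), intersect $B$ with a ball of radius $s$ centered at any of its points. This gives a body $B'$ of size $s$. On $B'$, the supremum of an affine function is at most $Cs^{-1/2}$ times its $L^6$ norm. Applying (a) on $B'$ therefore gives
$$\sup_{B'}|F-F_B|\le Cs^{-1/2}\|F-F_B\|_{L^6(B)}+Cs^{1/2}\|\nabla^2F\|_B .$$
Now apply (a) on $B$. ∎

## III. Problem Statement

Fix constants $K\ge4$, $r\ge200K$ and $K'\ge1$.

**Assumption 1 (well-spaced network).** The nodes lie in a compact convex set $\Omega$ that has diameter $L$ and contains a ball of radius $L/K$. They are at least $1/K$ apart, and every point of $\Omega$ is within distance $1$ of a node. Nodes within distance $r$ are neighbors, and neighbors are within distance $2r$.

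Then $n\asymp L^3$. Contracting $\Omega$ toward $x\in\Omega$ shows that $\Omega(x,h)$ contains a ball of radius $h/K$ whenever $h\le L$.

Each node has its own unknown frame and one of the five sensor types of [1]. The assignment of types is arbitrary. A *scalar measurement* is a distance, a ratio of distances, an angle (recorded by its cosine), or one coordinate of a local bearing or local relative position. Each involves two or three nodes.

**Assumption 2 (noise).** The vector of scalar measurements is perturbed by $\sigma\xi$, where $\xi$ is standard Gaussian and $0<\sigma\le c_0/\log n$. Here $c_0$ is a sufficiently small constant.

Call five nodes *fat* if they are pairwise within distance $r$ and any four of them span a tetrahedron of volume at least $1/6$.

**Assumption 3 (constraints).** The constraints are indexed by a list of five-node sets, called *cells*, chosen independently of the noise. Cells have diameter at most $4r$. Every fat set is listed, and no set is listed more than $K'$ times. Each cell $\tau$ has a rule $\Phi_\tau$ that maps the measurements among its nodes to a vector in $\mathbb R^\tau$ with zero sum. The rules satisfy three conditions.

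1. $\Phi_\tau$ and its first two derivatives are bounded by $K'$ within distance $1/K'$ of the noiseless measurements.
2. From the noiseless measurements of any configuration near $p$, the rule returns a displacement constraint of that configuration.
3. The noiseless output $\mu_\tau$ satisfies $|\mu_\tau|\ge1/K'$ when $\tau$ is fat.

*Remark 1.* On fat sets, the constructions of [1] satisfy these conditions for a suitable $K'$. They use Cramer's rule, the law of sines and ratios of volumes, all with denominators bounded below. Bounded smooth weights can be absorbed in $\Phi_\tau$. Nearly flat cliques with unbounded coefficients are excluded.

On a fat cell, the entries of $\mu_\tau$ are proportional to the five signed volumes. Hence
$$|\mu_{\tau,j}|\ge c\qquad(j\in\tau).\tag{1}$$

Let $A$ be the matrix with rows $\mu_\tau$, let $\bar A$ be its noisy version, and put $\Delta=\bar A-A$. All three annihilate constants, and $Ap=0$. The estimate $\hat p$ minimizes
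$$\bar J(q)=\|\bar Aq\|^2\quad\text{subject to } q_a=p_a\ \ (a\in\mathcal V_a).\tag{2}$$
Partition $\bar M=\bar A^T\bar A\otimes I_3$ into anchor and free blocks. When $\bar M_{ff}$ is positive definite, the algorithm $\dot q_f=-\bar M_{ff}q_f-\bar M_{fa}p_a$ of [1] converges to $\hat p$ at the exponential rate $\lambda_{\min}(\bar M_{ff})$.

**Assumption 4 (evenly spread anchors).** There is $R\in[R_0,L]$, where $R_0$ is a large constant, with two properties. The anchors are at least $R/K$ apart. For every $x\in\Omega$, the set $\Omega(x,R)$ contains four anchors spanning volume at least $(R/K)^3$.

Under this assumption $n_a\asymp(L/R)^3$. Four anchors spanning a large tetrahedron satisfy it with $R=L$.

We measure the size of a configuration by
$$\operatorname{rad}(q)^2=\min_{o\in\mathbb R^3}\frac1n\sum_i|q_i-o|^2 .\tag{3}$$
Assumption 1 gives $\operatorname{rad}(p)\asymp L$. Assign each node to a nearest anchor, and let $e_a$ be the largest value of $|\hat p_i-p_i|$ among the nodes assigned to $a$. Put
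$$\operatorname{err}^2=\frac1{n_a}\sum_{a\in\mathcal V_a}e_a^2 .\tag{4}$$
Under Assumption 4, each anchor receives at most $CR^3$ nodes, so the root-mean-square error is at most $C\operatorname{err}$.

**Problem 1.** Determine for which $\sigma$, $n$ and $n_a$ the error is small compared with $L$, and describe $\hat p$ when it is not.

## IV. Localization from Noisy Displacement Constraints

### A. Chains of Fat Cells

A *base at $x$* is an ordered quadruple of nodes in $\Omega(x,r/4)$, each at distance at least $1$ from the affine hull of its predecessors.

**Lemma 2.** *Suppose Assumption 1 holds. Let $x\in\Omega$, and let $j,j'$ be two nodes. There is a base at $x$ that avoids $j,j'$. For every node $i$, it extends to a sequence $i_0,\dots,i_N=i$, with $N=\lceil|p_i-x|\rceil+8$, such that:*

- *any five consecutive terms are fat;*
- *no term before the last equals $j$ or $j'$;*
- *$i_s$ lies in $\Omega(x_s,r/4)$, where $x_s$ is the point of the segment $[x,p_i]$ at distance $\min((s-3)_+,|p_i-x|)$ from $x$.*

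*Proof.* Each set $\Omega(y,r/4)$ contains a ball of radius $50$. Eleven slabs of half-width $2$ cover at most $33/49$ of the concentric ball of radius $49$. So, given eleven planes, some node of $\Omega(y,r/4)$ is at distance at least $1$ from all of them.

Choose the terms successively in this way, always avoiding a plane through $p_j$ and $p_{j'}$. For a term of the base, also avoid a plane containing its predecessors. For $4\le s<N$, also avoid one plane through each triple taken from $i_{s-4},\dots,i_{s-1},i$.

Five consecutive terms are pairwise within $r/2+4\le r$. Take any four of them and order them by index, except that $i_N$ comes first if it is present. Each is at distance at least $1$ from the affine hull of the earlier ones. Their volume is therefore at least $1/6$. ∎

**Lemma 3.** *Suppose Assumptions 1 and 3 hold, and let $f\in\mathbb R^n$.*

*(a) For any $x\in\Omega$ and any two nodes $j,j'$, there is an affine $\ell$ with $|f_i-\ell(p_i)|\le C\beta$ for all nodes in $\Omega(x,4r)$. Here $\beta^2$ is the sum of $(Af)_\tau^2$ over the fat cells in $\Omega(x,5r)$ that do not contain both $j$ and $j'$.*

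*(b) Every $F\in H^2(\Omega)$ with $F(p_i)=f_i$ for all $i$ satisfies $\|Af\|\le C\|\nabla^2F\|$. One such $F$, called the interpolant of $f$, also satisfies $\|\nabla^2F\|\le C\|Af\|$.*

*Proof.* (a) Let $\ell$ agree with $f$ on the base from Lemma 2. By (1), the residual $f-\ell(p)$ at each new term of a chain is at most $C$ times the sum of $\beta$ and the absolute residuals at the previous four terms. The chains needed have bounded length.

(b) For the first claim, apply Lemma 1(a) on a body of bounded size around each cell, and sum the squares.

For the second, let $\ell_i$ and $\beta_i$ be given by (a) at $x=p_i$, for any pair $j,j'$. Shift $\ell_i$ so that $\ell_i(p_i)=f_i$. Assumption 1 provides a partition of unity $\varphi_i$ on $\Omega$ with bounded first and second derivatives, with $\varphi_i$ supported within distance $2$ of $p_i$, and with $\varphi_i(p_k)=\delta_{ik}$. Put $F=\sum_i\varphi_i\ell_i$.

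If $|p_i-p_k|\le4$, then $\ell_k-\ell_i=O(\beta_i+\beta_k)$ on a base at $p_i$. The same bound then holds for this difference and its gradient on $\Omega(p_i,2)$. On that set $F-\ell_i=\sum_k\varphi_k(\ell_k-\ell_i)$. Hence $\|\nabla^2F\|^2\le C\sum_i\beta_i^2\le C\|Af\|^2$. ∎

### B. Effect of the Noise on the Cost

Define
$$\mathcal I(F)=\|\nabla^2F\|^2+\sigma^2\|\nabla F\|^2,\qquad D=C_1(\log n)^{1/3},$$
where $C_1$ is a large constant.

**Lemma 4.** *Under Assumptions 1–3, the following statements hold simultaneously with high probability.*

*(a) For every $F\in H^2(\Omega)$, the vector $f_i=F(p_i)$ satisfies*
$$\|\Delta f\|\le C\sigma\big(\|\nabla F\|+\log n\,\|\nabla^2F\|\big),\qquad \bar J(f)\le C\,\mathcal I(F).$$

*(b) For every $f\in\mathbb R^n$, its interpolant satisfies $\mathcal I(F)\le C\bar J(f)$.*

*(c) The sum of $|(\Delta p)_\tau|^2$ over the cells meeting a ball of radius $\rho\ge D$ is at most $C\sigma^2\rho^3$.*

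*Proof.* **Step 1: linearization.** With high probability, every noise term is at most $\varepsilon=C\sigma\sqrt{\log n}$ in absolute value. The entries of $\Delta$ are then $O(\varepsilon)$. For $g\in\mathbb R^3$, define a matrix $N_g$ by
$$(N_g\zeta)_\tau=\sum_{j\in\tau}(\Phi_\tau'\zeta)_j\,g\cdot p_j ,$$
where $\Phi_\tau'$ is the derivative at the noiseless measurements. Since the rules have zero sum, the entries of $N_g$ are $O(|g|)$. Each row and column has boundedly many nonzero entries, so the operator norm is also $O(|g|)$. Taylor's formula gives
$$\big(\Delta(g\cdot p)\big)_\tau=\sigma(N_g\xi)_\tau+O(\varepsilon^2|g|).\tag{5}$$

Let $X$ be a maximal $D/4$-separated subset of $\Omega$. For $x\in X$, the *block* at $x$ consists of the cells contained in $\Omega(x,D)$. Every cell lies in at least one block and in boundedly many. Write $\|\cdot\|_x$ for the norm over the block. Let $\Pi_x$ restrict an array to the block and then project it onto the orthogonal complement of the restricted range of $A$.

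**Step 2: one wrong measurement cannot be explained by moving the nodes.** Let $|g|=1$, and let $\tau$ be a fat cell within distance $r$ of a point of $\Omega(x,D/2)$. Move one node $k\in\tau$ with velocity $g$, and let $\zeta$ be the resulting velocity of the noiseless measurements. Differentiating condition 2 of Assumption 3 gives
$$(N_g\zeta)_\tau=-\mu_{\tau,k}.$$
The entries of $\zeta$ are bounded, and $\tau$ uses boundedly many of them. By (1), the column $w$ of $N_g$ belonging to some scalar measurement within $\tau$ has $|w_\tau|\ge c$.

This measurement involves two distinct nodes $j,j'$. So $w$ vanishes on every cell that does not contain both of them.

Take any $f$ and put $d=\|w-Af\|_x$. On the cells of the block that do not contain both $j$ and $j'$, the norm of $Af$ is at most $d$. By Lemma 3(a), $f$ is within $Cd$ of an affine function on $\tau$. Hence $|(Af)_\tau|\le Cd$, and $c\le|w_\tau|\le(C+1)d$. As $f$ was arbitrary, $\|\Pi_xw\|\ge c$.

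Lemma 2 supplies $cD^3$ disjoint cells of this kind, and they give distinct columns. Therefore
$$\|\Pi_xN_g\|_{\rm HS}^2\ge cD^3 .$$
In the other direction, the restriction of $N_g$ to the block has squared Hilbert–Schmidt norm at most $CD^3$.

**Step 3: concentration.** If a matrix $T$ has bounded operator norm, then $\|T\xi\|$ differs from $\|T\|_{\rm HS}$ by more than $s$ with probability at most $2e^{-cs^2}$ [18, Thm. 6.3.2]. Take $s$ to be a small multiple of $D^{3/2}$, and take $C_1$ large enough for a union bound over $X$.

The three coordinate vectors give $\|N_g\xi\|_x\le C|g|D^{3/2}$ for all $g$. A fixed fine net of the unit sphere then gives $\|\Pi_xN_g\xi\|\ge c|g|D^{3/2}$ for all $g$. Since $\varepsilon^2\le Cc_0\sigma$, equation (5) yields, for all $x$ and $g$,
$$c\sigma|g|D^{3/2}\le\|\Pi_x\Delta(g\cdot p)\|\le\|\Delta(g\cdot p)\|_x\le C\sigma|g|D^{3/2}.\tag{6}$$
Summing the squared upper bound over the blocks near a ball proves (c).

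**Step 4: summation.** Apply Lemma 1(a) to $F$ on $B_x=\Omega(x,2D)$. Put $g=\nabla\ell$ and $\gamma_x=\sigma\log n\,\|\nabla^2F\|_{B_x}$. The rows of $\Delta$ have zero sum and size $O(\varepsilon)$, and $\varepsilon D\le C\sigma\log n$. So Lemma 1(c), applied to $F-\ell$ around each cell with $s=1$, gives
$$\|\Delta f-\Delta(g\cdot p)\|_x\le C\gamma_x .$$
Lemma 1(a) also gives $\sigma\|\nabla F-g\|_{B_x}\le C\gamma_x$.

With the upper bound in (6), these imply $\|\Delta f\|_x\le C(\sigma\|\nabla F\|_{B_x}+\gamma_x)$. Summing squares and using Lemma 3(b) proves (a).

Since $\Pi_x\bar Af=\Pi_x\Delta f$, the lower bound in (6) gives $\sigma|g|D^{3/2}\le C(\|\bar Af\|_x+\gamma_x)$. The same bound follows for $\sigma\|\nabla F\|_{B_x}$ and $\|\Delta f\|_x$, and hence for $\|Af\|_x$. For the interpolant, summing squares gives
$$\mathcal I(F)\le C\|Af\|^2+\sigma^2\|\nabla F\|^2\le C\bar J(f)+Cc_0^2\|\nabla^2F\|^2 .$$
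For small $c_0$ the last term is absorbed on the left, which proves (b). ∎

We record three consequences, valid on the event of Lemma 4. Put
$$u=\hat p-p,\qquad z=\bar A\hat p,\qquad E=\sigma^2L^3 .$$
First, optimality in (2) says that
$$\langle z,\bar Af\rangle=0\quad\text{whenever } f \text{ vanishes on the anchors}.\tag{7}$$
Second, taking $f=u$ and using Lemma 4(a) with $F(x)=x$ gives
$$\|z\|^2+\bar J(u)=\bar J(p)\le CE .\tag{8}$$
Third, let $F$ be the interpolant of a configuration $q$. Lemma 1(c) around each node and Lemma 1(a) on $\Omega$ give $\sum_i|q_i-F_\Omega|^2\le C(L^2\|\nabla F\|^2+\|\nabla^2F\|^2)$. By Lemma 4(b),
$$\operatorname{rad}(q)^2\le CL^2\,\bar J(q)/E .\tag{9}$$

### C. Collapse of the Estimate

**Theorem 1.** *Suppose Assumptions 1–3 hold. With high probability, for every nonempty anchor set, $\bar M_{ff}$ is positive definite and*
$$\operatorname{rad}(\hat p)\le CL\min(1,t^{-1/2}),\qquad t=\sigma L/n_a .$$
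*In particular, if $t\to\infty$, then all but $o(n)$ of the estimates lie in one ball of radius $o(L)$.*

*Proof.* By Lemma 4(b), $\bar J$ vanishes only on constants, so $\bar M_{ff}$ is positive definite. The bound $CL$ follows from (8) and (9).

Suppose now that $\rho=1/\sigma\le L$, which holds when $t\ge1$. Take the indicator of the $2\rho$-neighborhood of the anchors and mollify it at scale $\rho$. The result $\chi$ equals $1$ at the anchors.

Fix $o\in\Omega$ and put $F(x)=o+\chi(x)(x-o)$. This map fixes the anchors. It is constant outside a set of volume $Cn_a\rho^3$, and it satisfies $|\nabla F|\le CL/\rho$ and $|\nabla^2F|\le CL/\rho^2$. By minimality and Lemma 4(a),
$$\bar J(\hat p)\le C\,\mathcal I(F)\le Cn_a\sigma L^2=CE/t .\tag{10}$$
Now apply (9). The last statement follows from Markov's inequality. ∎

### D. The Anchor Threshold and the Convergence Rate

**Theorem 2.** *Suppose Assumptions 1–4 hold. With high probability:*

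*(a) $\operatorname{err}\le CL\sqrt t$.*

*(b) For every $t_0>0$ there are $\delta_0>0$ and $n_0$, depending only on $t_0,K,r,K'$, such that $\operatorname{err}\ge\delta_0L$ whenever $t\ge t_0$ and $n\ge n_0$.*

*(c) $\lambda_{\min}(\bar M_{ff})\asymp R^{-4}+\sigma R^{-3}$.*

*Hence, along any sequence of such networks with $n\to\infty$, we have $\operatorname{err}/L\to0$ in probability if and only if $\sigma n^{1/3}/n_a\to0$.*

*Proof.* **Parts (a) and (c).** Put $\rho_*=\min(R,1/\sigma)$. Let $f$ vanish on the anchors, and let $F$ be its interpolant. On $B=\Omega(p_a,R)$, use Lemma 1(b) if $R\le1/\sigma$, and Lemma 1(c) with $s=1/\sigma$ otherwise. In both cases
$$\sup_BF^2\le C\rho_*\big(\|\nabla^2F\|_B^2+\sigma^2\|\nabla F\|_B^2\big).$$
These bodies have bounded overlap, and $\Omega(p_a,R)$ contains all nodes assigned to $a$. By Lemma 4(b),
$$\sum_a\ \max_{p_i\in\Omega(p_a,R)}f_i^2\le C\rho_*\bar J(f).\tag{11}$$
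Taking $f=u$ and using (8) gives $\operatorname{err}^2\le CE/(\sigma n_a)=CtL^2$, which is (a).

Inequality (11) also gives $\|f\|^2\le CR^3\rho_*\bar J(f)$, which is the lower bound in (c). For the upper bound, subtract from the constant $1$ a bump of radius $c\rho_*$ at each anchor. For small $c$ and large $R_0$, the resulting vector equals $1$ at half of the nodes or more. Its cost is at most $Cn_a/\rho_*$ by Lemma 4(a). Thus $\lambda_{\min}\asymp1/(R^3\rho_*)$.

**Part (b).** Write $\operatorname{err}=\delta L$. We may assume that $\delta$ is smaller than a suitable constant. Then $\operatorname{rad}(\hat p)\ge cL$, so (9) gives
$$\|z\|^2\ge cE .\tag{12}$$

Let $\eta,\theta\in(0,1)$ be small numbers depending on $t_0$, and put $\rho=\eta/\sigma$. The constants $c,C$ below do not depend on $\eta$, $\theta$ or $t_0$. We have $\rho=\eta L/(tn_a)\le C\eta R/t_0$. So for small $\eta$ the sets $\Omega(p_a,5\rho)$ are disjoint, and each contains only nodes assigned to $a$. For large $n$, Assumption 2 gives $\theta\rho\ge D$.

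Let $\psi_a$ be a bump of radius $\rho$ at $p_a$. Fix $o\in\Omega$ and put $b=\sum_a(p_a-o)\psi_a$. By Lemma 4(a),
$$\bar J(b)\le Cn_aL^2/\rho=CE/(t\eta).$$
Let $\chi_a$ be a bump of radius $3\rho$ that equals $1$ on $\Omega(p_a,2\rho)$, and put $\chi=\sum_a\chi_a$. Designate one node in each cell, and write $\chi_\tau,u_\tau$ for the values at that node.

Since $\hat p-o-b$ vanishes on the anchors, (7) gives $\|z\|^2=\langle z,\bar Ab\rangle$. Also $\chi_\tau=1$ wherever $(\bar Ab)_\tau\ne0$. Hence
$$\|z\|^4\le\frac{CE}{t\eta}\sum_\tau\chi_\tau|z_\tau|^2 .\tag{13}$$

Define $\kappa$ by $(\bar A(\chi u))_\tau=\chi_\tau(\bar Au)_\tau+\kappa_\tau$. Using $\bar Au=z-\Delta p$ and (7) with $f=\chi u$, we obtain
$$\sum_\tau\chi_\tau|z_\tau|^2\le\|z\|\big(\|\chi\,\Delta p\|+\|\kappa\|\big).\tag{14}$$
By Lemma 4(c),
$$\|\chi\,\Delta p\|^2\le C\sigma^2n_a\rho^3\le CE(\eta/t)^3 .$$

It remains to bound $\kappa$. It vanishes on cells that miss the support of $\chi$, and
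$$|\kappa_\tau|\le C\rho^{-1}\operatorname{osc}_\tau u+|u_\tau|\,|(\bar A\chi)_\tau| .$$
Since $\bar J(\chi_a)\le C/\rho$, the second term contributes at most $C\sum_ae_a^2/\rho$ to $\|\kappa\|^2$.

For the first term, let $U$ be the interpolant of $u$. Cover $\Omega(p_a,4\rho)$ by $O(\theta^{-3})$ bodies $\Omega(x,\theta\rho)$ with bounded overlap. Each contains four nodes spanning volume at least $c(\theta\rho)^3$. Lemma 1(b) gives
$$\rho^{-2}\|\nabla U\|^2_{\Omega(p_a,4\rho)}\le C\Big(\frac{e_a^2}{\theta^2\rho}+\theta^2\|\nabla^2U\|^2_{\Omega(p_a,5\rho)}\Big).$$
Bound $\operatorname{osc}_\tau u$ by Lemma 1(c) with $s=1$. By (8) and Lemma 4(b), $\|\nabla^2U\|^2\le CE$. Also $\sum_ae_a^2/\rho=E\delta^2/(t\eta)$. Therefore
$$\|\kappa\|^2\le CE\Big(\theta^2+\frac{\delta^2}{\theta^2t\eta}\Big).$$

Substituting these bounds in (12)–(14), and using $t\ge t_0$, gives
$$c\le\frac{\eta^{1/2}}{t_0^{5/2}}+\frac{\theta}{t_0\eta}+\frac{\delta}{\theta(t_0\eta)^{3/2}} .$$
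Choose $\eta$ and then $\theta$ so that each of the first two terms is at most $c/3$. The third term then bounds $\delta$ from below. ∎

### E. Exact Order of the Error with Few Anchors

**Theorem 3.** *Suppose Assumptions 1–4 hold and $n_a\le K$. There is a constant $C_2$ such that, if $\sigma\ge C_2L^{-5/2}\sqrt{\log n}$, then with high probability*
$$\max_i|\hat p_i-p_i|\asymp\min(\sigma^2L^3,\,L).$$

*Proof.* Here $R\asymp L$. Put $e=\max_i|u_i|$.

If $\sigma L\ge1$, then $e\ge cL$ by Theorem 2(b). For the upper bound, apply Lemma 1(c) on $\Omega$, with $s=1/\sigma$, to the interpolant of $\hat p$. By (10) and Lemma 4(b), its oscillation is at most $CL$. As it fixes the anchors, $e\le CL$.

Assume from now on that $\sigma L\le1$. For every $f$,
$$\langle z,\bar Af\rangle=\langle Au,Af\rangle+\langle\Delta p,Af\rangle+\langle\Delta u,Af\rangle+\langle z,\Delta f\rangle .\tag{15}$$
By (8) and Lemmas 3 and 4, both $\|z\|$ and $\|Au\|$ are at most $C\sigma L^{3/2}$. For any $O(n)$ vectors $f$ that do not depend on the noise, (5) and the Gaussian tail bound give, with high probability,
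$$|\langle\Delta p,Af\rangle|\le C\big(\sigma\sqrt{\log n}+\sigma^2L^{3/2}\log n\big)\|Af\| .\tag{16}$$

**Upper bound.** If $f$ vanishes on the anchors, then Lemmas 1(b), 3(b) and 4(a) give
$$\max_i|f_i|\le C\sqrt L\,\|Af\|,\qquad\|\Delta f\|\le C\sigma L\|Af\| .$$
For a free node $i$, let $f$ be the vector that vanishes on the anchors and satisfies $\langle Av,Af\rangle=v_i$ for all $v$ vanishing on the anchors. Then $\|Af\|^2=f_i$, so $\|Af\|\le C\sqrt L$.

For this $f$, the left side of (15) is zero and the first term on the right is $u_i$. The last two terms are $O(\sigma^2L^3)$. By (16),
$$|u_i|\le C\big(\sigma\sqrt{L\log n}+\sigma^2L^3\big)\le C\sigma^2L^3 .$$

**Lower bound.** We may assume that $e\le cL$, so that (12) holds. Put $h=\eta L$, where $\eta$ is a small constant. Constants that depend on $\eta$ are written $C_\eta$. Let $S$ be a maximal $h$-separated set of nodes containing the anchors, so that $|S|\le C_\eta$.

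Bumps of radius $h/2$ extend any data on $S$ to a vector $f$ with $\|Af\|^2\le Ch^{-1}\sum_{s\in S}|f_s|^2$. Conversely, apply Lemma 1(b) on bodies of size $Ch$, using points of $S$. Together with Lemma 4(a), this gives, for every $f$,
$$\|\Delta f\|\le C\sigma\Big(h\|Af\|+\Big(h\sum_{s\in S}|f_s|^2\Big)^{1/2}\Big).\tag{17}$$

Fix $o\in\Omega$. Let $b$ minimize $\|Ab\|$ subject to $b_a=p_a-o$ at the anchors and $b=0$ on the rest of $S$. This vector does not depend on the noise, and
$$\|Ab\|\le CLh^{-1/2},\qquad\|\Delta b\|\le C\sigma Lh^{1/2}.$$

Put $f=b$ in (15). The left side equals $\|z\|^2$ by (7). We bound the terms on the right.

- By minimality of $b$, the first term depends only on the values of $u$ on $S$. Replacing $u$ by the bump extension of these values bounds it by $C_\eta e$.
- The second term is bounded by (16).
- By (17) and $\sigma L\le1$, the third term is at most $C\sqrt\eta\,E+C_\eta e$.
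- The fourth term is at most $C\sqrt\eta\,E$.

Therefore
$$cE\le C\sqrt\eta\,E+C_\eta\big(e+\sigma\sqrt{L\log n}+\sigma^2L^2\log n\big).$$
Take $\eta$ small, and then $C_2$ and $n$ large. It follows that $e\ge cE=c\sigma^2L^3$. ∎

### F. Sequential Use of the Same Constraints

The following procedure is a variant of the sequential protocol in [1]. Fix one base, and fix a chain from it to each node as in Lemma 2. Like the list of fat cells, the chains depend on the geometry and not on the noise.

Give the base any affinely independent coordinates. Along each chain, compute each node from the noisy constraint that it forms with its four predecessors. Let $q_i$ be the value obtained at the end of the chain to $i$. Finally, take four anchors spanning volume at least $cL^3$, and apply the affine map that sends their $q_a$ to their $p_a$.

**Theorem 4.** *Suppose Assumptions 1–4 hold, $n_a\le K$, and $\nu=\sigma\sqrt{L\log n}$ is at most a small constant. With high probability, this procedure locates every node with error at most $C\nu L$.*

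*Proof.* The procedure commutes with affine maps, so we may start the base at its true position. Consider one chain. Let $F_s$ be the affine map that sends the true positions of $i_s,\dots,i_{s+3}$ to their computed positions. Let $\tau_s=\{i_s,\dots,i_{s+4}\}$.

The next computed position is $F_s(p_{i_{s+4}}+d_s)$, where $d_s=-(\Delta p)_{\tau_s}/\bar A_{\tau_s,i_{s+4}}$. Hence $F_{s+1}(x)=F_s(x+\lambda_s(x)d_s)$, where $\lambda_s$ is the barycentric coordinate of $i_{s+4}$ in the tetrahedron $i_{s+1},\dots,i_{s+4}$. By (1) and (5), the linear parts $P_s$ of the maps $F_s$ satisfy
$$P_{s+1}=P_s\big(I+Y_s+O(\varepsilon^2)\big),\qquad P_0=I .$$
Here $Y_s$ is linear in the noise within $\tau_s$. Its entries have variance $O(\sigma^2)$, and they have size $O(\varepsilon)$ with high probability.

By Lemma 2, there is a constant $m$ such that cells whose indices differ by at least $m$ are disjoint. Put $P_s=I$ for $s<0$. Let $\tilde P_s=P_{s-m}$ if this matrix is defined and has operator norm at most $2$, and let $\tilde P_s=0$ otherwise.

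In each residue class modulo $m$, the sum of the $\tilde P_sY_s$ is a martingale with $O(L)$ conditionally Gaussian increments of variance $O(\sigma^2)$. So with high probability all partial sums, on all chains, are $O(\nu)$.

As long as the earlier matrices have norm at most $2$, we have $P_k-P_{k-m}=O(\varepsilon)$, and so
$$P_s-I=\sum_{k<s}\tilde P_kY_k+O(L\varepsilon^2)=O(\nu).$$
For small $\nu$, induction gives this bound for all $s$. The position error changes by $O(\nu)$ at each step of a chain, so $|q_i-p_i|\le C\nu L$. The final affine map then moves each $q_i$ by $O(\nu L)$. ∎

### G. Discussions

(i) The guarantee in [1] requires $\|\bar M_{ff}-M_{ff}\|<\lambda_{\min}(M_{ff})$. The proof of Theorem 2(c) with $\sigma=0$ shows that this eigenvalue has order $n^{-4/3}$ for four evenly spread anchors. A perturbation of order $\sigma$ meets the requirement only when $\sigma=O(n^{-4/3})$. The actual threshold is $\sigma\asymp n^{-1/3}$.

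(ii) Nonsingularity and fast convergence do not certify the estimate. The matrix $\bar M_{ff}$ stays positive definite during the collapse. Once $\sigma\gg1/R$, noise increases its least eigenvalue.

(iii) Unbiased coefficients do not prevent the collapse. For relative-position sensors, the $3\times3$ minors of the four measured vectors give a rule satisfying Assumption 3. These minors are multilinear in independent noises, so $\mathbb E\bar A=A$. Theorem 1 still applies.

## V. Example

Take a unit cubic grid filling a cube, with any sensor mixture and with anchors at four alternate corners. Assumptions 1 and 4 hold with $K=4$ and a sensing radius $r\ge800$. Let the constraints satisfy Assumption 3, and let $\sigma=n^{-\alpha}$. The network has diameter of order $n^{1/3}$. The table lists consequences of Theorems 1, 3 and 4.

| Range of $\alpha$ | Least-squares estimate (2) | Largest error along chains |
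|---|---|---|
| $1/3\le\alpha<5/6$ | largest error $\asymp n^{1-2\alpha}$ | $O(n^{1/2-\alpha}\sqrt{\log n})$ |
| $1/6<\alpha<1/3$ | collapses to radius $O(n^{1/6+\alpha/2})$ | $O(n^{1/2-\alpha}\sqrt{\log n})=o(n^{1/3})$ |
| $0<\alpha\le1/6$ | collapses to radius $O(n^{1/6+\alpha/2})$ | no claim |

In the second row, the noisy constraints contain enough information to localize the network, and their least-squares combination loses it. In the last two rows, evenly spread anchors restore a vanishing relative error exactly when $n_a/n^{1/3-\alpha}\to\infty$.

## VI. Conclusion

For well-spaced 3-D networks that use all fat cliques, Gaussian noise of level $\sigma\le c_0/\log n$ adds a gradient penalty to the cost of the displacement constraints. This holds for every mixture of the five sensor types and every rule satisfying Assumption 3. With evenly spread anchors, the relative error vanishes exactly when $n_a\gg\sigma n^{1/3}$. When $n_a\ll\sigma n^{1/3}$, the estimate collapses for every anchor placement. Noise levels that stay fixed as $n$ grows, and sparse selections of constraints, are not covered by these threshold results and remain for future work.
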